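# On the convergence of Bayesian posterior processes with serially dependent shocks

Claude

*Autonomous unpublished manuscript*

### When can equations still be counted?

With independent shocks, each limit point of the regressors teaches a Bayesian one linear equation in the regression coefficients [Nyarko (1991)]. I ask whether this remains true when the shocks follow a known nonlinear autoregression. It holds for all bounded feedback policies if and only if the impulse responses of the shocks vanish in mean square. Otherwise, under every prior that leaves the slope of a simple regression uncertain, an agent can vary the action forever and still fail to learn. The amount of variation that guarantees learning is then a power of the sample size, and I determine the exact exponent.

## 1. Introduction

An agent chooses $X_t=(1,x_{1t},\dots,x_{kt})$ in the light of past data, observes $y_t=X_t\cdot\Theta+\varepsilon_t$, and updates a prior on $\Theta$. Nyarko (1991) showed that the agent learns $X'\cdot\Theta$ at every limit point $X'$ of the regressors, however rarely that point is approached. Hence $k+1$ linearly independent limit points reveal $\Theta$.

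This counting rule needs no particular marginal distribution for the shocks, but it assumes that they are independent. Demand and cost shocks usually persist. Since a Bayesian who knows their law can allow for persistence, one might expect independence to be only a convenience. We ask which kinds of persistence preserve the rule.

We answer the question for smooth first-order autoregressions with normal innovations. Let $\kappa$ be the supremum of the orders $p$ for which the impulse responses of the shocks vanish in $p$th mean. Let $\lambda_n$ be the smallest eigenvalue of $\sum_{t\le n}X_tX_t^{\top}$. For bounded regressors we prove the following.

* If $\kappa>2$, the counting rule holds for every prior and every policy.
* If $\kappa\le2$, it fails already for $k=1$, under every prior that leaves the slope uncertain.
* If $\kappa\le 2$, growth of $\lambda_n$ at any power of $n$ above $1-\kappa/2$ guarantees complete learning, and no smaller exponent does.

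All the shock processes considered are geometrically ergodic, and the rule holds for all of them when the regressors are exogenous. The failure is caused by feedback.

Here is the intuition. Two parameter values $\theta,\theta'$ attribute two different shock sequences to the same data, and the gap between these sequences is $X_t\cdot(\theta-\theta')$. If the two values give the same forecasts, both sequences solve the shock recursion with the same innovations. Counting works if this forces the gap to vanish. However, the data cannot detect forecast differences that are square summable, and the recursion amplifies a difference of size $e$ into a gap of order one with probability roughly $e^\kappa$. The competition is therefore between the exponents $2$ and $\kappa$.

Section 2 states the results and section 3 gives examples. Section 4 constructs the policy under which learning fails, and section 5 concludes. The proofs are in the appendix.

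### Relationship to existing literature

The link between convergence of actions and incomplete learning in this model is due to Kiefer and Nyarko (1989). When shocks are martingale differences, very little variation is needed. Lai and Wei (1982) prove consistency of least squares under a condition which, for bounded regressors, reads $\lambda_n/\log n\to\infty$. With normal white noise, $\lambda_n\to\infty$ suffices for almost every parameter [Rootzén and Sternby (1984); see also Kaji et al. (2026, lemma 3)]. Hu (1997) treats Bayes estimates with martingale difference errors, and Du et al. (2025) prove asymptotic normality of posteriors under the Lai–Wei condition. These results do not allow predictable shocks. We find that such shocks can raise the requirement to a power of $n$.

Our model can be written as a nonlinear stochastic regression. Consistency theorems for those models, such as Skouras (2000), assume that rival parameters give sufficiently different forecasts. Our question is whether variation in $X_t$ produces such differences. Gevers et al. (2009) give exact conditions for informative closed-loop data in linear time-invariant systems. Under a linear autoregression $\kappa=\infty$, so the phenomenon studied here does not arise. In McLennan (1984) and Harrison et al. (2012), learning stops at a single confounding price, whereas our confounding action never settles. I know of no earlier statement of the mean-square criterion or of the exponent $1-\kappa/2$.

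Several tools are borrowed. Our stability condition is a version of the geometric moment contraction of Wu and Shao (2004), and $\kappa$ is an analogue of the index of Kesten (1973). Lemma A.1 adapts the entropy argument of Russo and Van Roy (2016) and Dong and Van Roy (2018). Lyapunov functions built from moment eigenfunctions come from Baxendale and Stroock (1988). Square-summable changes of the innovations are used to bring two trajectories together in Hairer (2002); we use them to keep two apart. The case $\kappa=2$ resembles control with vanishing energy [Priola and Zabczyk (2003)].

## 2. When a limit point yields an equation

The model is

$$y_t=X_t\cdot\Theta+\varepsilon_t,\qquad \varepsilon_t=g(\varepsilon_{t-1})+\eta_t,\qquad t\ge1. \tag{1}$$

The $\eta_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The agent knows $g$, $\sigma$ and the number $\varepsilon_0$. The prior $\mu_0$ of $\Theta$ is any probability on $R^{k+1}$.

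A *policy* makes $X_t$ a Borel function of $(Z,y_1,\dots,y_{t-1})$, where $Z$ collects all exogenous variables and randomizations. We take $\Theta$, $Z$ and $\{\eta_t\}$ to be independent, and put $F_t=\sigma(Z,y_1,\dots,y_t)$. With the conventions $X_0=0$ and $y_0=\varepsilon_0$,

$$y_t=m_t(\Theta)+\eta_t,\qquad m_t(\theta)=X_t\cdot\theta+g(y_{t-1}-X_{t-1}\cdot\theta). \tag{2}$$

Bayes' rule defines the posterior $\mu_t$ after every history. By martingale convergence, $\mu_t$ almost surely converges weakly to $\mu_\infty$, the law of $\Theta$ given $F_\infty$. Learning is *complete* when $\mu_\infty$ is the point mass at $\Theta$. Probabilities refer to the joint law $P$ of parameter and data.

**Assumption G.** *The function $g$ is $C^2$, with $g'$ and $g''$ bounded. There are $\rho\in(0,1)$ and $R<\infty$ such that $|g'(u)|\le\rho$ whenever $|g(u)|\ge R$.*

We maintain this assumption. It covers stable linear autoregressions and the usual smooth transition models with stable outer regimes. Its second part is automatic if $g$ is bounded. The difference between $g$ and its truncation at $\pm R$ is $\rho$-Lipschitz, so

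$$|g(u)-g(v)|\le\rho|u-v|+2R. \tag{3}$$

Let $U_0(u)=u$ and $U_n(u)=g(U_{n-1}(u))+\eta_n$. Define the impulse response and its moments by

$$J_n(u)=U_n'(u)=\prod_{j=0}^{n-1}g'(U_j(u)),\qquad M_n(p)=\sup_u \mathrm E|J_n(u)|^p .$$

For $p>0$, call the shocks *$p$-stable* if $M_n(p)\to0$. Since $M_n(p)$ is submultiplicative in $n$, this is equivalent to $M_n(p)<1$ for some $n$. By Jensen's inequality and continuity in $p$, the set of such $p$ is an open interval $(0,\kappa)$, where $0\le\kappa\le\infty$. In particular, $\kappa>2$ means that impulse responses vanish in mean square.

**Theorem 2.1.** *Let $\kappa>2$. For every prior and policy, on almost every path with bounded regressors, each $\theta$ in the support of $\mu_\infty$ satisfies*

$$\sum_t|X_t\cdot(\theta-\Theta)|^p<\infty\quad\text{for all }p>2.$$

*Hence $X'\cdot\theta=X'\cdot\Theta$ at every limit point $X'$, and $k+1$ linearly independent limit points imply complete learning.*

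**Theorem 2.2.** *Let $0<\kappa\le2$. For every prior and policy, on almost every path with bounded regressors, each $\theta$ in the support of $\mu_\infty$ satisfies*

$$\sum_{t\le n}|X_t\cdot(\theta-\Theta)|^2=o(n^\gamma)\quad\text{for all }\gamma>1-\kappa/2.$$

*Hence learning is complete if $\limsup\,(\log\lambda_n/\log n)>1-\kappa/2$.*

The converse concerns the simple regression $y_t=\alpha+\beta x_t+\varepsilon_t$.

**Theorem 2.3.** *Let $\kappa\le2$ and $k=1$. Take any prior under which $\beta$ is not almost surely constant. There is a nonrandomized policy with uniformly bounded actions under which, with positive probability, all of the following hold:*

*(a) $\mu_\infty$ is not a point mass;*

*(b) $\{x_t\}$ has at least two limit points;*

*(c) $\log\lambda_n/\log n\to1-\kappa/2$.*

Thus, for any one such prior, a normal prior for instance, the counting rule holds for all bounded policies exactly when the shocks are $2$-stable. Under the policy of Theorem 2.3 no estimator is consistent for $\mu_0$-almost every parameter, since such an estimator would make $\Theta$ a function of the data.

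## 3. Examples

Conditioning one period at a time gives two simple tests:

$$\sup_w\mathrm E|g'(w+\eta_1)|^p<1\ \Rightarrow\ \kappa>p,\qquad \inf_w\mathrm E|g'(w+\eta_1)|^p\ge1\ \Rightarrow\ \kappa\le p.$$

*Example 1 (contractions).* If $\sup|g'|<1$, then $\kappa=\infty$. Equations can therefore be counted under every stable linear first-order autoregression.

*Example 2 (an explicit threshold).* Let $g(u)=a\sin u$ with $a>0$. Then

$$\mathrm E\,g'(w+\eta_1)^2=\tfrac12a^2\,(1+e^{-2\sigma^2}\cos 2w).$$

Counting is valid if $a^2(1+e^{-2\sigma^2})<2$ and invalid if $a^2(1-e^{-2\sigma^2})\ge2$. For $\sigma=2$ it is valid when $a\le1.413$ and invalid when $a\ge1.415$.

For $\sigma=2$, the Fourier series of $|\cos|$ also gives $\mathrm E|\cos(w+\eta_1)|<0.64$. At $a=3/2$ we therefore have $1<\kappa\le2$. These shocks forget their initial value exponentially fast, in mean and almost surely, and yet counting fails.

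*Example 3 (exogenous regressors).* Suppose $X_t$ depends only on $Z$. Given $Z$, choose dates along which $X_t\to X'$. By (15) below, the shocks have geometrically decaying covariances, and their means converge to a known number $e_*$. The average of $y_t$ over the chosen dates thus converges in probability to $X'\cdot\Theta+e_*$. Counting is valid whatever the value of $\kappa$.

*Example 4 (exact confounding).* The mechanism is easiest to see just outside Assumption G. Let $g(u)=\frac12(-1)^{\lfloor u\rfloor}$, so that $g(u\pm1)=-g(u)$. Suppose $\alpha=0$ and $\beta\in\{0,1\}$, and choose $x_t=2g(y_{t-1})\in\{-1,1\}$.

From date 2 on, the forecast under $\beta=0$ is $g(y_{t-1})$. Under $\beta=1$ it is $x_t+g(y_{t-1}-x_{t-1})$, which is the same number. Beliefs never move again, although each action has conditional probability bounded away from zero, so that $\lambda_n$ grows linearly.

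This behavior can be optimal. Let the payoff be $x_ty_t$, with actions $\pm1$, and let $\pi>1/2$ be the posterior probability of $\beta=0$. A deviation loses $2\pi-1$ at once and gains at most $1$ in each later period. It does not pay when the discount factor is small.

## 4. A policy that moves forever without learning

We now define the policy of Theorem 2.3. Choose two points in the support of $\mu_0$, the second having a slope that exceeds that of the first by $2d>0$. Let $A_0,A_1$ be closed balls of radius $r\le\min(1,d/2)$ around them.

Write $\mu_t^i=\mu_t(\cdot\mid A_i)$, and let $\theta_t^i$ be its mean. The slope of $\theta^1_t$ exceeds that of $\theta^0_t$ by an amount $b_t\ge d$. Under each hypothesis $A_i$, forecast the next shock by

$$w_1^i=g(\varepsilon_0),\qquad w_{t+1}^i=\int g(y_t-X_t\cdot\theta)\,\mu_{t-1}^i(d\theta).$$

The posterior in this formula is deliberately lagged. Put $w_t=w_t^0$ and $G_t=w_t^1-w_t^0$.

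The policy has three more positive constants $W,\delta,\nu$, with $\nu\le1-\rho$. It chooses the unique $x_t$ for which

$$X_t\cdot(\theta_{t-1}^0-\theta_{t-1}^1)=D_t,\qquad D_t=\begin{cases}(1+c_t)G_t+a_t\,\mathrm{sgn}\,G_t,&|w_t|\le W,\\ G_t,&|w_t|>W.\end{cases} \tag{4}$$

Here $\mathrm{sgn}\,0=1$, and

$$a_t=\frac{\nu}{\sqrt t\,\log(t+2)},\qquad c_t=\nu\,2^{-N_{t-1}}.$$

To define $N_t$, let $v_t$ be the sum of the variances of $X_t\cdot\theta$ under $\mu^0_{t-1}$ and $\mu^1_{t-1}$, and let $\tau_t=t^{-0.9}$. Date $t$ is *tame* if $v_t\le8D_t^2/d^2+\tau_t$. It is *regular* if it is tame and $|D_t|\le\delta$. Then $N_t$ is the number of dates up to $t$ that are not regular. The quantities $w_t,G_t,D_t,v_t,N_t$ are all known before $y_t$ is observed.

Choosing $D_t=G_t$ would make the two hypotheses forecast the same $y_t$. The term $a_t$ keeps reopening the gap between them; it is square summable but not summable to any lower power. The factor $1+c_t$ deals with the borderline case $\kappa=2$. It makes the gap slightly unstable, and $c_t$ is halved whenever the gap exceeds $\delta$, so that the total information revealed stays finite.

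## 5. Conclusion

Within the class studied here, mean-square stability of the shocks is exactly what is needed to count equations under feedback. Without it one must also ask how much the regressors vary, and the critical amount is $n^{1-\kappa/2}$, up to factors $n^{o(1)}$.

We have assumed bounded regressors and normal innovations, neither of which Nyarko's theorem requires. The policy of section 4 is constructed rather than derived from a payoff, and its range of actions depends on the prior. Which optimizing agents fall into this trap, beyond the one in example 4, remains open.

## Appendix

Write $L=\max(1,\sup|g'|)$, and let KL denote relative entropy. Constants $C,c>0$ may change from line to line.

### Proof of Theorems 2.1 and 2.2

It suffices to treat the case $|X_t|\le M$ and $|\Theta|\le M$ for a constant $M$. Indeed, switching to $(1,0,\dots,0)$ from the first date at which $|X_t|$ would exceed $M$ changes nothing on paths bounded by $M$. Conditioning the prior on a ball replaces $\mu_\infty$ by its normalized restriction to that ball. One then lets $M$ run through the integers.

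Each $m_t$ is now Lipschitz with constant $K=M(1+L)$. For $0\le t\le\infty$, draw $\Theta_t$ from $\mu_t$, using independent auxiliary randomizations.

**Lemma A.1.** *Fix $j\ge1$ and let $e_{t,j}=|m_{t+j}(\Theta)-m_{t+j}(\Theta_t)|$. Then $\sum_t\mathrm Ee_{t,j}^p<\infty$ for $p>2$, and $\sum_{t\le N}\mathrm Ee_{t,j}^p=O(N^{1-p/2}\log N)$ for $0<p\le2$.*

*Proof.* Cover the parameter ball by the cubes of a grid that meet it, each of diameter $\epsilon\le1/2$. Let $I$ and $I_t$ be the cubes containing $\Theta$ and $\Theta_t$. Let $\pi_t$ be the posterior law of $I$, and $H_t$ its expected entropy. Then $0\le H_t\le C\log(1/\epsilon)$, and

$$\mathrm E\,\mathrm{KL}(\pi_s\|\pi_t)=H_t-H_s\qquad(s\ge t).$$

Set $s=t+j$ and $\bar m=\mathrm E[y_s|F_{s-1}]$. Let $a(i)$ be the infimum of $|m_s(\theta)-\bar m|$ over cube $i$. It is bounded and $F_{s-1}$-measurable. Since cubes are connected, $|\mathrm E[y_s|F_{s-1},I=i]-\bar m|\ge a(i)$.

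Given $F_{s-1}$, the variable $y_s-\bar m$ is a bounded centered variable plus an independent normal. Its log moment generating function at $z$ is therefore at most $Cz^2$. By the variational formula for relative entropy, $a(i)^2$ is at most a constant times the relative entropy of the law of $y_s$ given $(F_{s-1},I=i)$ with respect to its law given $F_{s-1}$. The average of this entropy is the conditional mutual information of $I$ and $y_s$. Thus

$$\mathrm Ea(I)^2\le C(H_{s-1}-H_s).$$

Next, $\pi_t\le2\pi_{s-1}+2(\sqrt{\pi_t}-\sqrt{\pi_{s-1}})^2$, and the sum of these squares over cubes is at most $\mathrm{KL}(\pi_{s-1}\|\pi_t)$. Hence $\mathrm Ea(I_t)^2\le C(H_t-H_s)$. As $e_{t,j}\le a(I)+a(I_t)+2K\epsilon$, summation gives

$$\sum_t\mathrm E(e_{t,j}-2K\epsilon)_+^2\le Cj\log(1/\epsilon). \tag{5}$$

In particular, $\sum_tP(e_{t,j}>3K\epsilon)\le Cj\epsilon^{-2}\log(1/\epsilon)$. Since $e_{t,j}$ is bounded, summing over dyadic $\epsilon$ proves the first claim. Taking $\epsilon=N^{-1/2}$ in (5) proves the second for $p=2$, and Hölder's inequality gives it for $p<2$. ∎

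**Lemma A.2.** *Let $0<p<\kappa$ and $B\ge2R/(1-\rho)$. Put*

$$\Lambda_n=\sup_{0<|u-v|\le B}\frac{\mathrm E|U_n(v)-U_n(u)|^p}{|v-u|^p}.$$

*Then $\liminf\Lambda_n=0$.*

*Proof.* Let $\Delta_n=U_n(v)-U_n(u)$. By (3), $|\Delta_n|\le B$. Choose $m$ with $M_m(p)\le1/4$. Since $U_m'$ and $U_m''$ have deterministic bounds, there is $\epsilon>0$ such that $\mathrm E|\Delta_m|^p\le|\Delta_0|^p/2$ whenever $|\Delta_0|\le\epsilon$.

Let $\iota$ be the first $i\ge0$ with $|\Delta_{im}|>\epsilon$. By induction,

$$\mathrm E[|\Delta_{im}|^p;\ \iota\ge i]\le2^{-i}|\Delta_0|^p,\qquad P(\iota=i)\le2^{-i}\epsilon^{-p}|\Delta_0|^p.$$

Let $\omega_j=\sup_{|u-v|\le B}\mathrm E|\Delta_{jm}|^p$ and $\omega=\limsup\omega_j\le B^p$. The Markov property gives

$$\Lambda_{jm}\le2^{-j}+\epsilon^{-p}\sum_{i<j}2^{-i}\omega_{j-i},\qquad\text{so}\qquad\limsup_j\Lambda_{jm}\le2\epsilon^{-p}\omega. \tag{6}$$

It remains to show that $\omega=0$. For $\Delta\ne0$, the function $z\mapsto[g(z+\Delta)-g(z)]/\Delta$ has Lipschitz constant at most $\sup|g''|$. Its average over $[w,w+\ell]$ equals

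$$\frac1{\ell\Delta}\int_0^\Delta[g(w+\ell+z)-g(w+z)]\,dz,$$

which by (3) has modulus at most $\rho+2R/\ell$. Fix $\ell$ so that this bound is below $\rho'=(1+\rho)/2$. The function then has modulus at most $\rho'$ on a subinterval of $[w,w+\ell]$ whose length is bounded below, uniformly in $w$ and $\Delta$.

Given $\eta_1,\dots,\eta_{n-1}$, both $\Delta_n$ and $w=g(U_{n-1}(u))$ are known, and $U_n(u)=w+\eta_n$. So $|\Delta_{n+1}|\le\rho'|\Delta_n|$ with conditional probability bounded away from zero. Consequently there are $i$ and $c>0$ such that $P(|\Delta_{im}|^p\le\epsilon^p/4)\ge c$ for all starting pairs. Therefore

$$\omega_{i+j}\le\max_{c\le\pi\le1}\left[(1-\pi)\omega_j+\pi\epsilon^p\Lambda_{jm}/4\right].$$

With (6), this yields $\omega\le(1-c/2)\omega$, so $\omega=0$. ∎

We return to the theorems. Fix $0<p<\kappa$, take $B\ge2M^2$ in Lemma A.2, and let $z_t=\mathrm E|X_t\cdot(\Theta-\Theta_t)|^p$. For fixed $t$, the residuals $\hat\varepsilon_s=y_s-X_s\cdot\Theta_t$ satisfy

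$$\hat\varepsilon_s=g(\hat\varepsilon_{s-1})+\eta_s+m_s(\Theta)-m_s(\Theta_t),\qquad\hat\varepsilon_s-\varepsilon_s=X_s\cdot(\Theta-\Theta_t).$$

Thus $\hat\varepsilon_{t+n}$ is within $L^n\sum_{j\le n}e_{t,j}$ of the solution of the shock recursion started from $\hat\varepsilon_t$. The pair $(\varepsilon_t,\hat\varepsilon_t)$ is independent of later innovations, so

$$\mathrm E|X_{t+n}\cdot(\Theta-\Theta_t)|^p\le2^p\Lambda_nz_t+C_n\sum_{j\le n}\mathrm Ee_{t,j}^p. \tag{7}$$

Given $F_{t+n}$ and $\Theta_t$, the vectors $\Theta$ and $\Theta_{t+n}$ have the same law. By the triangle inequality, $z_{t+n}$ is at most $2^{p+1}$ times the left side of (7). For the same reason, $\mathrm E|X_t\cdot(\Theta-\Theta_\infty)|^p\le2^{p+1}z_t$. Choose $n$ with $2^{2p+1}\Lambda_n\le1/2$ and sum over $t$. This gives

$$\mathrm E\sum_{t\le N}|X_t\cdot(\Theta-\Theta_\infty)|^p\le C+C\sum_{j\le n}\sum_{t\le N}\mathrm Ee_{t,j}^p. \tag{8}$$

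If $2<p<\kappa$, Lemma A.1 bounds (8) uniformly in $N$. The series then converges almost surely, and so does the series with any larger exponent.

If $p<\kappa\le2$, then (8) is $O(N^{1-p/2}\log N)$. Markov's inequality and the Borel–Cantelli lemma along $N=2^i$ show that the sum is almost surely $o(N^\gamma)$ for every $\gamma>1-p/2$. The terms are bounded, so the same holds for the sum of squares. Now let $p\uparrow\kappa$.

The two assertions thus hold for $\mu_\infty$-almost every $\theta$. On a given path, each says that $\theta-\Theta$ lies in a certain linear subspace of $R^{k+1}$. Subspaces are closed, so the assertions hold on the whole support. Finally, $\lambda_n|\theta-\Theta|^2\le\sum_{t\le n}|X_t\cdot(\theta-\Theta)|^2$, which gives the last sentence of Theorem 2.2. Q.E.D.

### Proof of Theorem 2.3

On bounded continuous functions, with the supremum norm, define

$$T_qf(w)=\mathrm E\big[\,|g'(w+\eta_1)|^q\,f(g(w+\eta_1))\big].$$

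Being a normal convolution, $T_qf$ has Lipschitz constant at most $C\|f\|$. For $W\ge R+1$, call a function a *weight* if it is bounded, Lipschitz, and positive on $[-W,W]$.

**Lemma A.3.** *Suppose the shocks are not $p$-stable.*

*(i) There is a bounded Lipschitz $h>0$ with $T_ph\ge h$.*

*(ii) For each $q>p$, some weight $\varphi$ satisfies $\inf(T_q\varphi-\varphi)>0$.*

*(iii) If $p=2$ and $c>0$, there are $q\in(1,2)$ and a weight $\varphi$ with*

$$\inf_w\left[T_q\varphi(w)-\frac{\varphi(w)}{1+c\,1_{\{|w|\le W\}}}\right]>0.$$

*Proof.* (i) Since $1\le M_{n+1}(p)\le L^p\|T_p^n\|$, the spectral radius $z_0$ of $T_p$ is at least one. For $z>z_0$, let $h_z=\sum_{n\ge0}z^{-n}T_p^n1\ge1$. Then

$$T_ph_z=z(h_z-1)\le z(1-\|h_z\|^{-1})h_z.$$

Iterating gives $z_0\le z(1-\|h_z\|^{-1})$, so $\|h_z\|\to\infty$ as $z\downarrow z_0$. The functions $f_z=h_z/\|h_z\|$ satisfy $f_z=z^{-1}T_pf_z+\|h_z\|^{-1}$ and are uniformly Lipschitz. By Assumption G,

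$$1\le\rho^p+L^p\max_{[-R,R]}f_z+\|h_z\|^{-1}.$$

A subsequence therefore converges locally uniformly to a nonzero $h\ge0$ with $T_ph=z_0h$. The normal density is positive, so $h>0$ everywhere.

(ii) Let $f=h^{q/p}$. Jensen's inequality gives $T_qf>f$ everywhere. Indeed, equality at one point would make $|g'|^p\,h\circ g$ constant. Then $h$ would be constant and $|g'|^p\equiv z_0\ge1$, contrary to (3).

Put $\psi(w)=\min\{1,(|w|-R)_+\}$. Assumption G gives $0\le T_q\psi\le\rho^q$. For $\varphi=f-\epsilon\psi$, the function $T_q\varphi-\varphi$ is at least $\epsilon(1-\rho^q)$ outside $[-W,W]$, and at least $T_qf-f-\epsilon$ inside. Any small $\epsilon>0$ will do.

(iii) Take $\varphi=h-\epsilon\psi$. At $q=2$ the bracket is at least $\epsilon(1-\rho^2)$ outside $[-W,W]$, and at least $ch/(1+c)-\epsilon$ inside. Choose $\epsilon$ small, and note that $T_q\varphi\to T_2\varphi$ uniformly as $q\to2$. ∎

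We now analyze the policy (4). Constants $C,c$ below do not depend on $r$, $\nu$ or $\delta$. Those in Step 1 do not depend on $W$ either.

Let $P^i$ be the law of the data given $\Theta\in A_i$. Put $f_t^i=X_t\cdot\theta^i_{t-1}+w_t^i$, and let $Q^i$ be the law under which the $y_t-f_t^i$ are i.i.d. $N(0,\sigma^2)$. Write $Q=Q^0$, $\xi_t=y_t-f_t^0$ and $u_t=w_t+\xi_t$. Note that $f_t^0-f_t^1=D_t-G_t$.

*Step 1: Bounds, and the choice of $W$.* By (4), $|D_t+b_{t-1}x_t|\le C$. Every slope in $A_1$ exceeds every slope in $A_0$. Integrating (3) against $\mu^0_{t-1}\times\mu^1_{t-1}$ therefore gives

$$|G_{t+1}|\le\rho\,b_{t-1}|x_t|+C\le\rho|D_t|+C.$$

Since $(1+\nu)\rho\le1-(1-\rho)^2$, the sequences $D_t$, $G_t$, $x_t$ and $v_t$ are uniformly bounded.

The mean of $y_t-X_t\cdot\theta$ is $u_t$ under $\mu^0_{t-1}$ and $u_t+D_t$ under $\mu^1_{t-1}$. Taylor's formula gives

$$|w_{t+1}-g(u_t)|+|G_{t+1}-g'(u_t)D_t|\le C(D_t^2+v_t). \tag{9}$$

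In particular $|w_{t+1}|\le\rho|w_t|+|\xi_t|+C$. By the strong law, $\limsup n^{-1}\sum_{t\le n}|w_t|\le C$, $Q$-almost surely. Fix $W\ge R+1$ so large that the dates with $|w_t|\le W$ have lower density at least $1/2$, $Q$-almost surely.

*Step 2: One-period estimates.* Let $t$ be tame, so that the right side of (9) is at most $C(D_t^2+\tau_t)$. Let $\varphi$ be bounded and Lipschitz, let $0<q<3$, and let $s>0$. We claim that

$$\mathrm E_Q\big[\varphi(w_{t+1})|G_{t+1}|^q\,\big|F_{t-1}\big]\ge(T_q\varphi(w_t)-s)|D_t|^q-C_s(|D_t|^3+\tau_t^q). \tag{10}$$

For every $s'>0$ we have $\big||a+e|^q-|a|^q\big|\le s'|a|^q+C_{s'}|e|^q$. Hence the variable on the left of (10) differs from $\varphi(g(u_t))|g'(u_t)D_t|^q$ by at most

$$\tfrac s2|D_t|^q+C_s\big(|D_t|^{2q}+|D_t|^{q+2}+|D_t|^q\tau_t+\tau_t^q\big).$$

The first two terms in parentheses are negligible against $|D_t|^q$ when $D_t$ is small, and are $O(|D_t|^3)$ otherwise. The third is negligible against $|D_t|^q$ when $\tau_t$ is small, and is $O(\tau_t^q)$ otherwise. This proves (10).

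For $q=2$, expanding the square bounds the difference by $C(|D_t|^3+|D_t|\tau_t+\tau_t^2)$. Young's inequality then gives

$$\mathrm E_Q\big[\varphi(w_{t+1})G_{t+1}^2\,\big|F_{t-1}\big]\ge T_2\varphi(w_t)D_t^2-C(|D_t|^3+\tau_t^{3/2}). \tag{11}$$

*Step 3: $Q^0$ is close to $Q^1$.* Apply Lemma A.3(i) and (ii) with $p=2$ and $q=5/2$, and write $3s=\inf(T_{5/2}\varphi-\varphi)$. Define the bounded process

$$V_t=h(w_t)G_t^2+\varphi(w_t)|G_t|^{5/2}.$$

At a tame date, (10) and (11) give

$$\mathrm E_Q[V_{t+1}|F_{t-1}]\ge h(w_t)D_t^2+(\varphi(w_t)+2s)|D_t|^{5/2}-C(|D_t|^3+\tau_t^{3/2}).$$

Fix $\delta$ so that $C\delta^{1/2}\le s$ for this $C$. We have $|D_t|\ge|G_t|$, with equality when $|w_t|>W$. Moreover, $h$ and $\varphi$ are bounded away from zero on $[-W,W]$. So with $Y_t=D_t^2-G_t^2+|D_t|^{5/2}\ge0$, at every date

$$cY_t\le\mathrm E_Q[V_{t+1}|F_{t-1}]-V_t+C\tau_t^{3/2}+C\,1_{\{t\text{ not regular}\}}.$$

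Multiply by $c_t$, sum, and take expectations. The sequence $c_t$ is predictable, nonincreasing and at most $\nu$. Summation by parts bounds $\sum_{t\le n}c_t(V_{t+1}-V_t)$ by $2\nu\sup|V_t|$. The sum of $c_t$ over dates that are not regular is at most $2\nu$, and $\sum\tau_t^{3/2}<\infty$. Hence

$$\mathrm E_Q\sum_tc_tY_t\le C\nu. \tag{12}$$

By (4), $(D_t-G_t)^2\le c_t(D_t^2-G_t^2)+2a_t^2$. Therefore

$$\mathrm{KL}(Q^0\|Q^1)=\frac1{2\sigma^2}\,\mathrm E_Q\sum_t(D_t-G_t)^2\le C\nu. \tag{13}$$

*Step 4: $P^i$ is close to $Q^i$.* Work under $P^i$. Regard measures on $A_i$ as elements of the dual of the Sobolev space $H^2$ of a concentric disc of radius 2, with norm $\|\cdot\|_*$. In two dimensions $H^2$ embeds in the Hölder space of order $1/2$, so point masses in $A_i$ are within $C\sqrt r$ of each other. The posterior is the conditional expectation of the point mass at $\Theta$. It is thus a martingale in a Hilbert space, and

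$$\sum_t\mathrm E\|\mu_t^i-\mu_{t-1}^i\|_*^2\le Cr.$$

The functions $m_t(\theta)$ and $g(y_{t-1}-X_{t-1}\cdot\theta)$ have bounded first and second derivatives in $\theta$. Up to additive constants, they are therefore bounded in $H^2$.

Let $\hat m_t$ and $S_t$ be the mean and variance of $m_t$ under $\mu^i_{t-1}$. Then $\hat m_1=f_1^i$, and $|\hat m_t-f_t^i|\le C\|\mu^i_{t-1}-\mu^i_{t-2}\|_*$ for $t\ge2$. Also

$$S_t=\mathrm E\Big[(y_t-\hat m_t)\int m_t\,d(\mu_t^i-\mu_{t-1}^i)\,\Big|\,F_{t-1}\Big],$$

so $\mathrm ES_t^2\le C\,\mathrm E\|\mu_t^i-\mu^i_{t-1}\|_*^2$ by the Cauchy–Schwarz inequality.

The $\chi^2$ divergence of the predictive law of $y_t$ from $N(\hat m_t,\sigma^2)$ equals

$$\iint\exp\{(m_t(\theta)-\hat m_t)(m_t(\theta')-\hat m_t)/\sigma^2\}\,\mu^i_{t-1}(d\theta)\,\mu^i_{t-1}(d\theta')-1.$$

The exponent is bounded and has mean zero, so this is at most $CS_t^2$. The relative entropy of the predictive law from $N(f_t^i,\sigma^2)$ is then at most $CS_t^2+(\hat m_t-f_t^i)^2/(2\sigma^2)$. By the chain rule,

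$$\mathrm{KL}(P^i\|Q^i)\le Cr. \tag{14}$$

By (13), (14) and Pinsker's inequality, we can fix $r$ and $\nu$ so small that $P^0$ and $P^1$ are not mutually singular. On $F_\infty$ we have $dP^i/dP=\mu_\infty(A_i)/\mu_0(A_i)$. Hence the event

$$\Omega_*=\{\mu_\infty(A_0)>0,\ \mu_\infty(A_1)>0\}$$

has positive probability, and (a) holds on it. Since $P^0\ll Q$, any property of the data that is almost sure under $P^0$, $P^1$ or $Q$ holds $P$-almost surely on $\Omega_*$.

*Step 5: On $\Omega_*$, all late dates are tame.* The shocks have a continuous positive transition density, so the chain is irreducible and aperiodic, and compact sets are small. By (3), $\mathrm E|U_1(u)|\le\rho|u|+C$. The geometric ergodic theorem [Meyn and Tweedie (1993, theorem 15.0.1)], with drift function $1+|u|$, gives numbers $e_*$ and $\rho_1<1$ such that

$$|\mathrm EU_n(u)-e_*|\le C(1+|u|)\rho_1^n. \tag{15}$$

The function $\Psi(u)=\sum_{n\ge0}(\mathrm EU_n(u)-e_*)$ grows at most linearly, and $\varepsilon_t-e_*=\Psi(\varepsilon_t)-\mathrm E[\Psi(\varepsilon_{t+1})|\varepsilon_t]$. So $\sum_{t\le n}(\varepsilon_t-e_*)$ is a martingale plus $\Psi(\varepsilon_1)-\Psi(\varepsilon_{n+1})$. By (3), $\sup_t\mathrm E\varepsilon_t^2<\infty$, and Doob's inequality yields

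$$\mathrm E\max_{n\le N}\Big(\sum_{t\le n}(\varepsilon_t-e_*)\Big)^2\le CN.$$

Let bars denote sample means. Summing over dyadic $N$ shows that $\Gamma=\sup_nn^{0.46}|\bar\varepsilon_n-e_*|$ is square integrable. Consequently, $P^i$-almost surely,

$$\int(\bar y_n-e_*-\alpha-\beta\bar x_n)^2\,d\mu_n^i\le n^{-0.92}\,\mathrm E[\Gamma^2|F_n,\Theta\in A_i]=O(n^{-0.92}).$$

On $\Omega_*$ this holds for both $i$. Writing $X_t\cdot\theta=(\alpha+\beta\bar x_{t-1})+\beta(x_t-\bar x_{t-1})$ and using $r\le1$, we obtain

$$D_t=-b_{t-1}(x_t-\bar x_{t-1})+O(t^{-0.46}), \tag{16}$$

$$v_t\le4(x_t-\bar x_{t-1})^2+O(t^{-0.92})\le8D_t^2/d^2+O(t^{-0.92}).$$

Thus all but finitely many dates are tame.

*Step 6: A growth criterion.* Fix $q\in(0,2)$, a weight $\varphi$ and $s>0$. Consider the event that all late dates are tame and satisfy

$$T_q\varphi(w_t)|D_t|^q-\varphi(w_t)|G_t|^q\ge2s|D_t|^q. \tag{17}$$

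We claim that, $Q$-almost surely on this event,

$$\liminf_n\ \frac{(\log n)^q}{n^{1-q/2}}\sum_{t\le n}|D_t|^3>0. \tag{18}$$

Let $B_n=\sum_{t\le n}|D_t|^q$. Since $|D_t|\ge a_t$ whenever $|w_t|\le W$, Step 1 gives $B_n\ge na_n^q/3$ for large $n$. In particular, $B_n\to\infty$ and $\sum_{t\le n}\tau_t^q=o(B_n)$.

The process $\tilde V_t=\varphi(w_t)|G_t|^q$ is bounded. By (9), at tame dates the martingale differences $\tilde V_{t+1}-\mathrm E_Q[\tilde V_{t+1}|F_{t-1}]$ have conditional variance at most $C(|D_t|^q+\tau_t^q)$. By the martingale strong law, their sum up to $n$ is $o(B_n)$. Summing (10) and using (17),

$$\tilde V_{n+1}-\tilde V_1\ge sB_n-C_s\sum_{t\le n}|D_t|^3-o(B_n).$$

The left side is bounded, which proves (18).

*Step 7: Proof of (b).* Suppose $x_t$ converges on a subset of $\Omega_*$ of positive probability. There $D_t\to0$ by (16), so all late dates are regular and $c_t$ is eventually constant. Only countably many constants are possible. Hence one of them, say $c_*>0$, is the eventual value with positive probability.

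Take $q$ and $\varphi$ from Lemma A.3(iii) with $c=c_*$. When $c_t=c_*$ and $|w_t|\le W$, we have $|G_t|^q\le|D_t|^q/(1+c_*)$. When $|w_t|>W$, we have $G_t=D_t$. So (17) holds at all late dates for some fixed $s>0$, and (18) gives $\sum|D_t|^3=\infty$.

On the same paths, (12) gives $\sum|D_t|^{5/2}<\infty$, a contradiction. Thus, almost surely on $\Omega_*$, the bounded sequence $x_t$ has at least two limit points.

*Step 8: Proof of (c).* The moment matrix has trace at most $Cn$ and determinant

$$n\sum_{t\le n}(x_t-\bar x_n)^2=n\sum_{t=2}^n(1-1/t)(x_t-\bar x_{t-1})^2.$$

With (16), this gives $\sum_{t\le n}|D_t|^3\le C\lambda_n+O(1)$ on $\Omega_*$.

If $\kappa<2$, take any rational $q\in(\kappa,2)$ and apply Lemma A.3(ii) with $p\in(\kappa,q)$. Since $\varphi(w_t)(|D_t|^q-|G_t|^q)\ge0$, condition (17) holds at every date for some $s>0$. Letting $q\downarrow\kappa$ in (18),

$$\liminf\,(\log\lambda_n/\log n)\ge1-\kappa/2\quad\text{almost surely on }\Omega_*.$$

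If $\kappa=2$, the same bound holds because $\lambda_n$ is nondecreasing and, by (b), eventually positive.

The matching upper bound follows from (a) and Theorem 2.2 when $\kappa>0$, and from $\lambda_n\le n$ when $\kappa=0$. Q.E.D.
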